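# How Often Must You Fake It? A Tight $K^{-1/3}$ Rate for $K$ Updates of the Optimal Loss Estimates on Smooth Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

ALI-G+ runs a stochastic Polyak step size with an estimate of each sample's optimal loss, and sets these estimates only $K$ times during training. We determine, up to constants, the best worst-case error of any rule for setting them. We consider non-negative, convex, $\beta$-smooth losses that are at most $H$ at a minimiser. Steps use one sample, no momentum and a fixed maximal step size $\eta\le 1/(2\beta)$, and restarts lie in the convex hull of earlier iterates. For long runs, and with the number of samples allowed to grow with $K$, the optimal error is of order $H\min\{\eta\beta,(\eta\beta/K)^{1/3}\}$. The lower bound holds even if the rule sees every loss and gradient at every iterate. A simple rule that knows $\beta$ and $H$ attains it. If all samples share one estimate, the optimal error stays of order $\eta\beta H$ for every $K$, which is the noise floor of constant step size SGD.

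## 1 Introduction

When a model interpolates its training data, each sample's optimal loss is zero, and a Polyak step size (Polyak, 1969) can replace a learning rate schedule (Berrada et al., 2020; Loizou et al., 2021). Paren et al. (2022) carry this idea beyond interpolation. Their algorithm, ALI-G+, stores an *approximate optimal value* (AOV) for each sample. It divides training into $K$ sections, with $K=5$ by default, and revises the AOVs only between sections.

There is a good reason to hope that a few revisions suffice. In deterministic convex optimisation, Hazan & Kakade (2019) halve the error of the estimate with each revision. Paren et al. state a similar geometric rate for smooth stochastic problems, using one global AOV. They leave the convergence of the per-sample method open.

In this work, we analyse all rules for revising the AOVs, in the smooth convex setting of Paren et al. and with restarts in the convex hull of earlier iterates. Reaching an error $\varepsilon$ well below the noise floor $\eta\beta H$ takes
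$$K=\Theta\big(\eta\beta H^3/\varepsilon^3\big)$$
sections in the worst case over data set sizes. Thus the deterministic count of $\log(1/\varepsilon)$ becomes polynomial. Longer sections do not remove the obstruction, because the size of our hard problems grows only polylogarithmically with the section length. We also show that a global AOV cannot beat the noise floor by more than a constant factor in the worst case. In particular, the geometric bound of Paren et al. cannot hold for all section lengths.

## 2 Related Works

We group the earlier Polyak methods by what they know about the optimal losses, and then credit the tools we use.

**Known Optimal Values.** Given the exact losses at a minimiser, the stochastic Polyak step converges at rate $1/\sqrt T$ on Lipschitz problems (Garrigos et al., 2023) and on smooth ones (Gower et al., 2025). These results do not count the cost of obtaining those values.

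**Fixed Lower Bounds.** With a fixed underestimate, the usual guarantees only reach a neighbourhood of the optimum (Loizou et al., 2021). Orvieto et al. (2022) exhibit a bias, and Orabona & D'Orazio (2025) construct cycles and unstable fixed points. These negative results concern fixed estimates. Ours allow the estimates to be revised using the whole trajectory.

**Learned Optimal Values.** Hazan & Kakade (2019) need logarithmically many revisions, with exact gradients. In the stochastic setting, Gower et al. (2021) and the FUVAL method of Garrigos et al. (2023) revise an estimate at every step. FUVAL raises a sample's estimate after a large step and lowers it after a small one. Our Algorithm 2 applies this idea once per section, with a different analysis. We know of no earlier lower bound on the number of revisions.

**Proof Techniques.** Hiding a chain of shifted linear functions inside a maximum is due to Nemirovski & Yudin (1983). Random versions appear in Nemirovski (1994) and Woodworth & Srebro (2016). We smooth the maximum as in Nesterov (2005). Such chains ordinarily give up one link per gradient step. Our task is to make one link withstand an entire section of adaptive steps. Our upper bound uses online gradient descent (Zinkevich, 2003).

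## 3 Preliminaries

**Loss Function.** The objective is $f(w)=\frac1n\sum_{z}\ell_z(w)$ on $\mathbb R^d$. Each of the $n$ losses is non-negative, convex and $\beta$-smooth. We use the standard consequence
$$\|\nabla\ell_z(w)\|^2\le2\beta\,\ell_z(w).\tag{1}$$

**Learning Task.** Training starts at the origin. The class $\mathcal F(\beta,H,R)$ contains the problems having a minimiser $w_\star$ with $\|w_\star\|\le R$ and $\ell_z(w_\star)\le H$ for all $z$. We write $f_\star=f(w_\star)$ and assume throughout that $0<\eta\le1/(2\beta)$. These are the assumptions of Theorem 1 of Paren et al.

**The ALI-G+ Step.** Given AOVs $\tilde\ell\in\mathbb R^n$, draw $z_t$ uniformly and independently of the past, and set
$$w_{t+1}=w_t-\gamma_t\nabla\ell_{z_t}(w_t),\qquad 
\gamma_t=\max\left\{\min\left\{\eta,\frac{\ell_{z_t}(w_t)-\tilde\ell_{z_t}}{\|\nabla\ell_{z_t}(w_t)\|^2}\right\},0\right\}.\tag{2}$$
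If the gradient vanishes, we set $\gamma_t=\eta$ when the numerator is positive and $\gamma_t=0$ otherwise.

**AOV Schemes.** An *AOV scheme* is any method of the following form.

> **Algorithm 1** Generic AOV Scheme
>
> 1. For each section $k=1,\dots,K$:
>    - Choose any AOVs $\tilde\ell^k\in\mathbb R^n$.
>    - Choose $w_0$ in the convex hull of the origin and all earlier iterates.
>    - Take $T$ steps (2) with AOVs $\tilde\ell^k$, giving iterates $w_0,\dots,w_T$.
> 2. Return any point $\hat w\in\mathbb R^d$.

The choices may be randomised. They may depend on all the parameters, the indices drawn so far, and the values and gradients of **all** $n$ losses at **all** iterates so far. A scheme can in effect end a section early, by discarding its later iterates. It is *global* if, in each section, all samples have the same AOV. The definition covers ALI-G+ with single samples and without momentum or weight decay, whether it continues from the best or the last iterate.

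## 4 Training with Few AOV Updates

**Motivation.** If all AOVs are zero, (1) shows that (2) is SGD with step size $\eta$. Its average iterate satisfies the standard bound
$$\mathbb E f(\hat w)-f_\star\le\frac{R^2}{\eta KT}+2\eta\beta H,\tag{3}$$
which we recall in Appendix B. The purpose of AOVs is to remove the second term without retuning $\eta$. Our main result limits how fast they can do so.

**Theorem 1** (Smooth and Convex – Any AOV Scheme). *There is a fixed polynomial $Q$ in $K$ and $1/(\eta\beta)$ with the following property. For all $\beta,H>0$, $\eta\le1/(2\beta)$, $K,T\ge1$ and every AOV scheme, there is a problem in $\mathcal F(\beta,H,R)$ with*
$$n,d\le Q\log(4KT),\qquad R^2\le (H/\beta)\,Q\log^3(4KT),\tag{4}$$
*on which, with probability at least $3/4$,*
$$f(\hat w)-f_\star\ \ge\ \frac{H}{2400}\min\left\{\eta\beta,\left(\frac{\eta\beta}{K}\right)^{1/3}\right\}.$$

By (4), $R^2/T\to0$ as $T\to\infty$. The error is therefore not caused by a lack of steps.

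**Sharing One AOV.** The experiments of Paren et al. suggest that a global AOV can be enough in practice. For the step (2), this fails in the worst case.

**Theorem 2** (Smooth and Convex – Any Global Scheme). *Under the same conditions, for every global scheme there is a problem in $\mathcal F(\beta,H,R)$ satisfying (4) on which $f(\hat w)-f_\star\ge\eta\beta H/2400$ with probability at least $3/4$.*

Theorem 1 of Paren et al. bounds the error of a global scheme by $\frac{R^2}{\eta(T+1)}+(\frac{\phi}{1+\phi})^Kf_\star$, for a hyperparameter $\phi$. Taking first $K$ and then $T$ large shows that no global scheme satisfies this for all $K$ and $T$, even in expectation. Their proof breaks at its inequality (16), which uses $\ell_{z_t}-\tilde f^k\ge\ell_{z_t}$ for an AOV $\tilde f^k\ge0$. Our Theorem 1 shows that per-sample AOVs cannot restore the bound either.

**Updating the AOVs.** The following rule attains the optimal rate. It stores one AOV and one running sum per sample.

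> **Algorithm 2** AOVs from Step Sizes
>
> 1. Input: $\alpha\in(0,2\eta\beta H]$. Set $\Lambda=8\eta\beta H/\alpha$ and $\tilde\ell^1_z=\alpha$ for all $z$.
> 2. For each section $k=1,\dots,K$:
>    - Take $T$ steps (2) with AOVs $\tilde\ell^k$, continuing from the last iterate.
>    - Set $\pi^k_z=\frac nT\sum_{t:\,z_t=z}\gamma_t/\eta$.
>    - Set $\tilde\ell^{k+1}_z$ to $\tilde\ell^k_z+\frac\alpha3\left(\pi_z^k-\frac1\Lambda\right)$, clipped to $[\alpha,H+\alpha]$.
> 3. Return the average of the $KT$ points at which steps were taken.

**Theorem 3** (Smooth and Convex – Algorithm 2). *If $\eta\le1/(2\beta)$ and $T\ge n$, then on every problem in $\mathcal F(\beta,H,R)$, Algorithm 2 satisfies*
$$\mathbb Ef(\hat w)-f_\star\le2\alpha+\frac{12\eta\beta H^3}{\alpha^2K}+\frac{4\beta HR^2}{\alpha KT}.$$

**Corollary 4** (Optimal Error). *Consider the problems in $\mathcal F(\beta,H,R)$ with $n\le T$, where $R^2=H\sqrt T/\beta$. Let $T$ be large enough in terms of $K$ and $\eta\beta$. Up to universal constants, the minimax expected error is $H\min\{\eta\beta,(\eta\beta/K)^{1/3}\}$ over AOV schemes, and $\eta\beta H$ over global schemes.*

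*Proof.* For large $T$ the class contains the problems of Theorems 1 and 2. If $K\ge(\eta\beta)^{-2}$, apply Theorem 3 with $\alpha=H(\eta\beta/K)^{1/3}$. For smaller $K$, and for global schemes, use (3). In both bounds the term containing $R^2$ vanishes as $T\to\infty$. □

## 5 Hard Problems

**Setting.** It suffices to treat $\beta=H=2$ and $\eta\le1/4$. Indeed, running (2) on the losses $\frac H2\ell_z(\sqrt{\beta/H}\,w)$ is equivalent to running it on the losses $\ell_z$, with rescaled AOVs and maximal step size $\eta\beta/2$.

Take $N=K+1$ for Theorem 1 and $N=2$ for Theorem 2. Define
$$\epsilon=\frac1{300}\min\left\{\eta,\left(\frac{\eta}{N-1}\right)^{1/3}\right\},\quad q=\frac{132\epsilon}{\eta},\quad \xi=\frac\epsilon N,\quad\nu=\frac{\xi}{20},\quad\delta=\frac{\nu}{4K},$$
$$\Gamma=2\log(4KT),\quad m=\left\lceil\frac{\Gamma}{q^2\nu^2}\right\rceil,\quad a=\frac{\nu}{4m\Gamma},\quad b=\frac{a\delta}{6m},\quad A=11\epsilon m.$$
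Note that $q<1/2$, $\nu\le\epsilon/40$ and $A\ge4$.

We write $w=(u,\ x/\sqrt a,\ \tau/\sqrt b)\in\mathbb R^m\times\mathbb R^m\times\mathbb R$. A step on a loss $\ell$ then changes $(u,x,\tau)$ by $-\gamma(\nabla_u\ell,\ a\nabla_x\ell,\ b\,\partial_\tau\ell)$. Thus $u$ is fast, $x$ is slow and $\tau$ is much slower still. A bar denotes the average of a vector's coordinates. Products and scalar functions of vectors act coordinatewise.

**Method.** Let $\sigma$ be the smoothed positive part defined by $\sigma(0)=0$ and $\sigma'(y)=\min\{1,y_+/\nu\}$. It is convex and satisfies $y_+-\nu/2\le\sigma(y)\le y_+$. Put $r=r(x)=\sigma(1-x)$.

For $k\le N$ and $i\le m$, draw independent $\zeta_{k,i}\in\{-1,0,1\}$ with probabilities $q,1-2q,q$. Set $p_{k,i}=\frac1q\mathbb 1[\zeta_{k,i}=1]$, which has mean one. Define $N+3$ convex *pieces*:
$$\begin{aligned}
&\text{clock:}&&C=\bar r-\tau,\\
&\text{mask:}&&M=\tfrac12-2\epsilon+\tfrac12\,\overline{\sigma(|u|)},\\
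&\text{gates:}&&G_0=2\bar r-\tfrac12-2\epsilon,\qquad G_k=\overline{p_kr}-k\xi\quad(1\le k\le N).
\end{aligned}$$
Their smoothed maximum, over $\lambda$ in the probability simplex, is
$$\Psi=\max_\lambda\Big\{\lambda_CC+\lambda_MM+\sum_{k=0}^N\lambda_kG_k-\frac\nu2\|\lambda\|^2\Big\}.$$
The problem has $n=3m$ samples, namely $2m$ *drivers* and $m$ *pins*:
$$\ell_{j,s}=\tfrac12(u_j-s)^2+\Psi\quad(j\le m,\ s=\pm1),\qquad\ell_i=2\sigma(x_i)\quad(i\le m).$$
Their mean is
$$f=\tfrac13+\tfrac{1}{3m}\|u\|^2+\tfrac23\big(\Psi+\overline{\sigma(x)}\big).\tag{5}$$

**Results.** Appendix A proves that the error is at least $\epsilon/2$ with probability at least $3/4$. We give the intuition here.

To make progress, a scheme must advance the clock variable $\tau$. Gate $k$ is invisible until $\tau\approx k\xi$. It then stops the clock unless $x$ is correlated with $p_k$. The drivers push $x$ upwards, while each pin holds $x_i$ at a position fixed by its AOV. Since the clock is so slow, $x$ settles at these positions before $\tau$ moves appreciably. The positions were chosen before the next gate was seen, so each section reveals at most one new gate.

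The drivers could overpower the pins by taking large steps. However, large steps make $u$ noisy, and the mask then covers all other pieces. So the drivers can push $x$ with an average step of only about $\epsilon$, whereas pins resist with steps of size $\eta$. A gate may therefore concentrate its force on a fraction $q\approx\epsilon/\eta$ of the pins. A well-chosen $x$ lowers $N$ such gates simultaneously by about $1/\sqrt{qN}$. Equating this with $\epsilon$ gives $N\approx\eta/\epsilon^3$.

## 6 Discussion

We have determined what $K$ revisions of the AOVs can achieve on smooth convex problems at a fixed maximal step size. In the worst case, of order $(\eta\beta)^{-2}$ revisions are needed before they improve on constant step size SGD. After that the optimal error falls as $K^{-1/3}$, and a global AOV cannot follow it. The constants are loose, and the results do not contradict the good empirical performance of ALI-G+.

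We mention three directions for future work. First, our lower bound does not cover random mini-batches, momentum or restarts outside the convex hull. Second, the hard problems are not strongly convex, and their size grows with $K$ and $\log T$. Geometric rates that depend on $n$ or on a condition number remain possible. Third, Algorithm 2 uses $\beta$ and $H$, and it would be useful to attain the same rate without them.

## A Theoretical Behaviour on the Hard Problems

We use the notation of Section 5. The maximiser $\lambda$ in the definition of $\Psi$ is the Euclidean projection onto the simplex of the vector of pieces divided by $\nu$. It is therefore $1/\nu$-Lipschitz in that vector. The gradient $\nabla\Psi$ is the $\lambda$-weighted average of the pieces' gradients. We also use three facts.

- $\Psi$ is convex and non-decreasing in each piece.
- $\Psi$ is at most the largest piece, and at least the largest piece minus $\nu/2$.
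- A piece with positive weight is within $\nu$ of the largest piece, by the optimality conditions. Deleting pieces of zero weight changes neither $\Psi$ nor $\nabla\Psi$ at that point.

### A.1 Proof of Theorems 1 and 2

The proof rests on eight lemmas.

**Lemma 1** (Valid Problem). *For every $\zeta$, the problem lies in $\mathcal F(2,2,R)$ with $R^2=m/a+1/b\le100Km^2\Gamma/\nu^2$.*

*Proof.* The losses are convex. They are non-negative because $\Psi\ge M-\nu/2>0$.

As a function of $w$, each piece has squared gradient norm at most $1/(q^2m)$ and is $1/(q^2m\nu)$-smooth. Hence $\Psi$ is smooth with constant
$$\frac1{q^2m\nu}+\frac{N+3}{q^2m\nu}\le(N+4)\nu\le1.$$
So the drivers are 2-smooth. The pins are smooth with constant $2a/\nu\le2$.

By (5), neither clipping $x$ to $[0,1]^m$ nor setting $u=0$ increases $f$. After clipping, $f$ is non-increasing in $\tau$. It is constant for $\tau\ge1$, where $C\le0<M-\nu$. So there is a minimiser with $u=0$, $x\in[0,1]^m$ and $\tau=1$, which gives the bound on $R$. Comparing it with $x=(1,\dots,1)$ gives $\Psi(w_\star)\le3/2$. Every loss is therefore at most 2 at $w_\star$. □

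Within a section, define the *rest position* $h_i$ of pin $i$ as the largest $y\in[0,1]$ with $2\sigma(y)\le\max\{\tilde\ell_i,0\}$. Primes on variables denote their values after a step.

**Lemma 2** (Single Steps). *All iterates have $u\in[-1,1]^m$, $x\in[0,1]^m$ and $\tau\ge0$.*

*(a) A step on driver $(j,s)$ gives*
$$u'=u-\gamma(u_j-s)e_j-\gamma\lambda_M\nabla_uM,\qquad \tau'=\tau+\gamma b\lambda_C,$$
$$x_i'=x_i+\frac{\gamma a}m\,\sigma'(1-x_i)\Big(\lambda_C+2\lambda_0+\sum_{k\ge1}\lambda_kp_{k,i}\Big).$$
*In particular, $0\le x_i'-x_i\le\gamma a/(qm)\le\nu$ and $0\le\tau'-\tau\le\eta b\le\delta$.*

*(b) A step on pin $i$ changes only $x_i$, and $\min\{x_i,h_i\}\le x_i'\le x_i$. If $x_i\ge h_i+\nu$, then $x_i'=x_i-2a\eta$.*

*Proof.* The stated region is convex and contains the origin, so it suffices to consider a step from a point in it.

(a) The formulae follow by differentiation. We have $\partial M/\partial u_i=\kappa_iu_i$ with $0\le\kappa_i\le1/(2m\nu)\le1$. Since $\gamma\le1/4$, we get $|u_j'|\le(1-\gamma)+\gamma=1$, and the other coordinates of $u$ shrink. Also $x_i'-x_i\le\nu\sigma'(1-x_i)\le1-x_i$.

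(b) The step lowers $x_i$ by $2a\gamma\sigma'(x_i)$, and the squared gradient norm is $4a\sigma'(x_i)^2$. There are three cases.

- If $\tilde\ell_i<0$, then $h_i=0$ and the decrease is at most $2a\eta x_i/\nu\le x_i$.
- If $\tilde\ell_i\ge0$ and $x_i\le h_i$, then $\gamma=0$.
- If $\tilde\ell_i\ge0$ and $x_i>h_i$, then $\tilde\ell_i=2\sigma(h_i)$. The decrease is at most $(\sigma(x_i)-\sigma(h_i))/\sigma'(x_i)\le x_i-h_i$, by convexity.

Finally, let $x_i\ge h_i+\nu$. Then $\sigma'(x_i)=1$ and $\ell_i-\tilde\ell_i\ge2\sigma(h_i+\nu)-2\sigma(h_i)\ge\nu$. The ratio in (2) is at least $\nu/(4a)\ge\eta$, so $\gamma=\eta$. □

For $1\le k\le N$, let $I_k$ be the problem with the gates $G_k,\dots,G_N$ deleted. We run the scheme on every $I_k$ with the same sample indices and internal randomness as in the true run. Lemma 2 holds for these runs too.

In the true run, let $Y_t=|u_{t,j}|$ if step $t$ uses a driver $(j,s)$ and $\|u_t\|_1\le A+2$. Let $Y_t=0$ otherwise. Also define $Z_i=\sum_k\zeta_{k,i}$ and $x^\circ_i=(1+\operatorname{sgn}Z_i)/2$, with $\operatorname{sgn}0=0$.

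**Lemma 3** (Good Event). *With probability at least $3/4$, all of the following hold.*

*(E1) For all $1\le k\le l\le N$, we have $|\overline{p_lr(x)}-\overline{r(x)}|\le\nu$ whenever $x$ is one of the following in the run on $I_k$: the $x$-part of an iterate, a section's vector $h$, or the $x$-part of the output clipped to $[0,1]^m$.*

*(E2) $|\overline{x^\circ}-\frac12|\le\nu$. For all $k\ge1$, $|\overline{p_k}-1|\le\nu$ and $\overline{p_k(1-x^\circ)}\le\frac12-2\epsilon+\nu$.*

*(E3) Over any $L$ consecutive steps of a section, $\sum Y_t\le11\epsilon L+\sqrt{L\Gamma}$, and each pin is drawn at least $L/(3m)-\sqrt{L\Gamma}$ times.*

*Proof.* By Hoeffding's inequality, an average of $m$ independent variables in $[0,1/q]$ is within $\nu$ of its mean except with probability $2e^{-2mq^2\nu^2}\le2e^{-2\Gamma}$. The run on $I_k$ is independent of $p_l$ for $l\ge k$. Conditioning on that run, the bound applies to each statement in (E1). There are at most $N^2\cdot4KT\le16K^3T$ of them.

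It also applies to the $2N+1\le5K$ statements in (E2), once we bound the last mean. Let $v=\mathbb EZ_i^2=2qN$. Since $\mathbb EZ_i^4\le v+3v^2$, Hölder's inequality gives $\mathbb E|Z_i|\ge v/\sqrt{1+3v}$. By symmetry,
$$\mathbb E[p_{k,i}\operatorname{sgn}Z_i]=\frac{\mathbb E[\zeta_{k,i}\operatorname{sgn}Z_i]}{2q}=\frac{\mathbb E|Z_i|}{v}\ge\frac1{\sqrt{1+6qN}}\ge4\epsilon.$$
The last step holds because $16\epsilon^2(1+6qN)=16\epsilon^2+12672N\epsilon^3/\eta<1$. So $\mathbb E[p_{k,i}(1-x_i^\circ)]\le\frac12-2\epsilon$.

For (E3), we have $Y_t\in[0,1]$, with conditional mean at most $2(A+2)/(3m)\le11\epsilon$. By the Azuma–Hoeffding inequality, each statement fails with probability at most $e^{-2\Gamma}$. The statements about pins are trivial unless $m\le T$, so at most $2KT^3$ statements need checking.

The total failure probability is at most $23(KT)^3\cdot2(4KT)^{-4}<1/4$. □

From now on we assume (E1)–(E3). Lemmas 4–7 concern a single section of the true run. Call step $t$ *quiet* if it uses a driver and $\|u_t\|_1\le A$.

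**Lemma 4** (Quiet Steps Are Short). *Over any $L$ consecutive steps,*
$$\sum_{t\ \mathrm{quiet}}\gamma_t\le2(A+1)+44\epsilon L+4\sqrt{L\Gamma}.$$

*Proof.* Let $S=\|u\|_1$ and $V=\min\{S,A+1\}$. Pins do not change $V$. For driver $(j,s)$, we have $|(1-\gamma)u_j+\gamma s|\ge\gamma-|u_j|$ and $\|\nabla_uM\|_1\le1/2$. Hence
$$S'-S\ge\gamma/2-2|u_j|,\qquad|S'-S|\le5\gamma/2\le1.$$
If $S\le A$, then $V'-V=S'-S\ge\gamma/2-2Y$. If $A<S\le A+2$, then $V'-V\ge\min\{0,S'-S\}\ge-2Y$. If $S>A+2$, then $V'=V$. Every step therefore satisfies
$$\gamma\,\mathbb 1[\text{quiet}]\le2(V'-V)+4Y.$$
Summing and applying (E3) proves the claim. □

Define $P(x)=\max_{0\le k\le N}G_k(x)$.

**Lemma 5** (The Pins Hold). *Suppose $P(x_t)\le\frac12+3\epsilon$ for all $t_1\le t<t_2$. Then for every $i$,*
$$x_{t_2,i}\le\max\Big\{h_i+3\nu,\ \ x_{t_1,i}+\nu-\frac{a\eta(t_2-t_1)}{6m}\Big\}.$$

*Proof.* At these times, the bound on $G_0$ gives $C\le\bar r\le\frac12+\frac52\epsilon$. So every piece other than the mask is at most $\frac12+3\epsilon$.

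A driver step moves $x$ only if $\lambda_M<1$, which forces $M\le\frac12+3\epsilon+\nu$. On the other hand, $M\ge\frac12-2\epsilon+\frac{\|u\|_1}{2m}-\frac\nu4$. Hence $\|u\|_1\le m(10\epsilon+\frac52\nu)\le A$, and the step is quiet.

Consider $L$ consecutive steps in this range, each starting with $x_i\ge h_i+\nu$. By Lemma 2, Lemma 4 and (E3), the net increase of $x_i$ is at most
$$\frac a{qm}\Big(2(A+1)+44\epsilon L+4\sqrt{L\Gamma}\Big)-2a\eta\Big(\frac L{3m}-\sqrt{L\Gamma}\Big).$$
We have $\frac1{qm}=\frac\eta{12A}$ and $3\sqrt{L\Gamma}\le\frac L{6m}+\frac{27}2m\Gamma$. So the increase is at most
$$a\eta\Big(1+3\sqrt{L\Gamma}-\frac L{3m}\Big)\le a\eta\Big(15m\Gamma-\frac L{6m}\Big)\le\nu-\frac{a\eta L}{6m}.\tag{6}$$

If $x_{t,i}\ge h_i+\nu$ for all $t_1\le t<t_2$, then (6) gives the second term of the maximum. Otherwise, take the last such $t$ with $x_{t,i}<h_i+\nu$. Then $x_{t+1,i}\le h_i+2\nu$, and by (6) the remaining steps add at most $\nu$. □

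**Lemma 6** (Settling). *If $\lambda_C>0$ at $w_t$ and $\tau_t\ge\tau_0+3\delta$, then $\|x_t-h\|_\infty\le3\nu$.*

*Proof.* Let $t_1$ be the first time with $\tau_{t_1}\ge\tau_0+\delta$. Then $\tau_{t_1}\le\tau_0+2\delta$, so
$$t-t_1\ge\frac{\delta}{\eta b}=\frac{6m}{a\eta}.\tag{7}$$

We first bound $x$ from below. While $x_i<h_i-\nu$, its pin does not move it and $\sigma'(1-x_i)=1$. Each step then raises $x_i$ by at least $a/(mb)=6/\delta$ times the increase in $\tau$. Since $x_i\in[0,1]$, it reaches $h_i-\nu$ by time $t_1$. By Lemma 2 it never falls below this level again. Thus, coordinatewise,
$$x_{t'}\ge h-\nu\qquad\text{for all }t'\ge t_1.\tag{8}$$

We now bound $x_t$ from above. Since $\lambda_C>0$, we have $P(x_t)\le C+\nu\le\bar r+\nu$ at time $t$. Applied to $G_0$, this gives $\bar r\le\frac12+2\epsilon+\nu$. Hence
$$P(x_t)\le\tfrac12+2\epsilon+2\nu.\tag{9}$$

Suppose that $P(x_{t'})>\frac12+3\epsilon$ for some $t_1\le t'<t$, and take the last such $t'$. Lemma 5, applied from $t'+1$ to $t$, and (8) give
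$$x_t\le\max\{h+3\nu,\ x_{t'}+2\nu\}\le x_{t'}+4\nu.$$
Each gate is non-increasing in $x$. It is also 2-Lipschitz in the maximum norm, because $\overline{p_k}\le2$. Hence $P(x_t)>\frac12+3\epsilon-8\nu$, which contradicts (9).

So Lemma 5 applies from $t_1$ to $t$. Together with (7), it gives $x_{t,i}\le\max\{h_i+3\nu,\nu\}=h_i+3\nu$. □

**Lemma 7** (A Gate Stops the Clock). *Suppose $\overline{p_kr(h)}\ge\overline{r(h)}-\nu$ for some $k\ge1$. Then throughout the section,*
$$\tau_t\le\max\{\tau_0+4\delta,\ k\xi+12\nu\}.$$

*Proof.* A step that increases $\tau$ has $\lambda_C>0$, and increases it by at most $\delta\le\nu$. If such a step starts below $\tau_0+3\delta$, the bound holds after it. Otherwise, Lemma 6 and $\overline{p_k}\le2$ give
$$\overline{p_kr(x_t)}-\overline{r(x_t)}\ge-\nu-6\nu-3\nu=-10\nu.$$
The inequality $G_k\le C+\nu$ then gives $\tau_t\le k\xi+11\nu$, so the bound again holds after the step. □

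**Lemma 8** (Later Gates Are Hidden). *As long as all iterates of the true run have $\tau\le k\xi-3\nu$, the scheme makes the same observations and choices as in the run on $I_k$.*

*Proof.* We use induction over the iterates. At a common iterate with $\tau\le k\xi-3\nu$, (E1) gives
$$G_l\le\bar r+\nu-k\xi\le C-2\nu\qquad\text{for all }l\ge k.$$
These gates have zero weight, so all losses and gradients agree in the two problems. The next step or choice is therefore the same in both runs. □

**Proof of Theorems 1 and 2.** We first show that every iterate has $\tau\le N\xi-3\nu$. Recall that $\xi=20\nu$.

*Any scheme, $N=K+1$.* We claim that all iterates up to the end of section $k$ have $\tau\le k\xi+12\nu$. This holds for $k=0$. Suppose it holds for $k-1$. Then all earlier iterates have $\tau\le k\xi-8\nu$, and so does the starting point of section $k$, which lies in their convex hull with the origin. By Lemma 8, the vector $h$ of section $k$ is the same as in the run on $I_k$. By (E1), Lemma 7 applies with gate $k$, which proves the claim. At $k=K$ we obtain $\tau\le N\xi-8\nu$.

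*Global scheme, $N=2$.* In every section all coordinates of $h$ are equal. Since $\overline{p_1}\ge1-\nu$, Lemma 7 always applies with gate 1. Over $K$ sections we obtain $\tau\le\xi+12\nu+4K\delta=2\xi-7\nu$.

In both cases, Lemma 8 shows that $\hat w$ is also the output of the run on $I_N$. Clip its $x$-part to $[0,1]^m$, which does not increase $f$. At the clipped point, (E1) gives $\Psi\ge G_N-\nu/2\ge\bar r-\epsilon-2\nu$. Also $\bar r+\overline{\sigma(x)}\ge1-\nu$. By (5),
$$f(\hat w)\ge\tfrac13+\tfrac23(1-\epsilon-3\nu).$$

Now consider the point $(u,x,\tau)=(0,x^\circ,2\epsilon)$. There $r\le1-x^\circ$, so by (E2) every piece is at most $\frac12-2\epsilon+2\nu$. Also $\overline{\sigma(x^\circ)}\le\frac12+\nu$. Hence
$$f_\star\le\tfrac13+\tfrac23(1-2\epsilon+3\nu).$$

Subtracting gives $f(\hat w)-f_\star\ge\frac23(\epsilon-6\nu)\ge\epsilon/2$. This holds with probability at least $3/4$ over $\zeta$ and the run, and hence over the run alone for some fixed $\zeta$.

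Undoing the normalisation replaces $\eta$ by $\eta\beta/2$ and multiplies the error by $H/2$, which gives the stated bounds. Finally, $1/q$ and $1/\nu$ are polynomially bounded in $K$ and $1/(\eta\beta)$. So (4) follows from $n=3m$, $d=2m+1$ and Lemma 1. □

## B Theoretical Behaviour of Algorithm 2

For a single step, write $\ell=\ell_{z_t}(w_t)$, $\ell^\star=\ell_{z_t}(w_\star)$, $g=\nabla\ell_{z_t}(w_t)$, $c=\tilde\ell_{z_t}$ and $\rho=\gamma_t/\eta\in[0,1]$. By convexity,
$$D:=\frac{\|w_t-w_\star\|^2-\|w_{t+1}-w_\star\|^2}{2\eta}\ \ge\ \rho(\ell-\ell^\star)-\frac{\rho^2\eta}2\|g\|^2.\tag{10}$$
For SGD with step size $\eta$, (1) and (10) give $D\ge(1-\eta\beta)(\ell-\ell^\star)-\eta\beta H$. Taking expectations, averaging and using $\eta\beta\le1/2$ proves (3).

**Lemma 9** (One Step). *If $c\ge0$ and $\Lambda\ge2$, then*
$$\ell-\ell^\star\le\Lambda D+2\eta\beta\rho c+(1-\Lambda\rho)(c-\ell^\star).$$

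*Proof.* Let $e=\ell-c$. By (2), $0\le\rho^2\eta\|g\|^2\le\rho e$. So (10) gives $\rho e/2\le D-\rho(c-\ell^\star)$.

Next we check that $e\le\rho e+2\eta\beta\rho c$. If $\rho=0$, then $e\le0$. If $\rho=1$, the claim is clear. Otherwise $e=\rho\eta\|g\|^2\le2\eta\beta\rho(e+c)$ by (1), and $2\eta\beta\le1$.

Since $\rho e\le\Lambda\rho e/2$, we obtain $e\le\Lambda D-\Lambda\rho(c-\ell^\star)+2\eta\beta\rho c$. Adding $c-\ell^\star$ completes the proof. □

**Proof of Theorem 3.** Write $\tilde\ell^k=y^k+\alpha$ with $y^k\in[0,H]^n$, and let $y^\star_z=\ell_z(w_\star)\in[0,H]$. Let $\langle\cdot,\cdot\rangle$ be the inner product on $\mathbb R^n$ divided by $n$.

We have $\Lambda\ge2$ and $c\le2H$, so $2\eta\beta c\le\Lambda\alpha/2$. In section $k$, Lemma 9 therefore gives
$$\ell-\ell^\star\le\Lambda D+\alpha+(1-\Lambda\rho)(y^k_{z_t}-y^\star_{z_t})-\tfrac12\Lambda\alpha\rho.$$
Average over all $KT$ steps and take expectations. The terms $D$ telescope, and $y^k$ is fixed before the samples of section $k$ are drawn. By convexity of $f$,
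$$\mathbb Ef(\hat w)-f_\star\le\frac{\Lambda R^2}{2\eta KT}+\alpha+\frac1K\sum_k\mathbb E\Big[\langle1-\Lambda\pi^k,\,y^k-y^\star\rangle-\tfrac12\Lambda\alpha\,\overline{\pi^k}\Big].\tag{11}$$

The AOV update projects $y^k-\mu(1-\Lambda\pi^k)$ onto $[0,H]^n$, where $\mu=\alpha/(3\Lambda)$. Expanding the squared distance to $y^\star$ and telescoping gives
$$\sum_k\langle1-\Lambda\pi^k,\,y^k-y^\star\rangle\le\frac{H^2}{2\mu}+\frac\mu2\sum_k\Big(1+\Lambda^2\,\overline{(\pi^k)^2}\Big).\tag{12}$$

To bound the second moment, fix $z$ and let $X_t=(\gamma_t/\eta)\mathbb 1[z_t=z]\in[0,1]$. Its conditional mean given the past is at most $1/n$. Over one section, this gives $\mathbb E(\sum_tX_t)^2\le(1+2T/n)\,\mathbb E\sum_tX_t$. Since $T\ge n$,
$$\mathbb E(\pi^k_z)^2\le(n/T+2)\,\mathbb E\pi^k_z\le3\,\mathbb E\pi_z^k.$$

Now substitute (12) into (11). The terms in $\overline{\pi^k}$ cancel, because $3\mu\Lambda^2/2=\Lambda\alpha/2$. This leaves
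$$\mathbb Ef(\hat w)-f_\star\le\frac{\Lambda R^2}{2\eta KT}+\alpha+\frac\mu2+\frac{H^2}{2\mu K}\le\frac{4\beta HR^2}{\alpha KT}+2\alpha+\frac{12\eta\beta H^3}{\alpha^2K}.\qquad\square$$
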